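# Step Size Limits for Point Convergence of the Multiobjective Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin proved that the multiobjective accelerated gradient method with generalized momentum (MAG-GM) converges to a weakly Pareto optimal point for step sizes $s\le 1/L$, when the objectives are convex, $L$-smooth and bounded below and their joint level sets are bounded. We show that this step size bound cannot be raised. For every $s>1/L$ and every momentum sequence of the method, we construct two coercive convex $L$-smooth objectives on $\mathbb R^5$ and a starting point for which the iterates are bounded but do not converge. If the number $m$ of objectives satisfies $m(1-\frac1{sL})>1$, we construct strongly convex $L$-smooth objectives on $\mathbb R^4$ for which an open set of starting points leads to a periodic orbit containing no weakly Pareto optimal point. This condition on $m$ is optimal up to a constant factor. Under Yin's assumptions on the objectives, $0<m(1-\frac1{sL})\le\frac1{40}$ implies that the iterates are bounded and all their cluster points are weakly Pareto optimal.

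## 1 Introduction

We work in the Euclidean space $\mathbb R^d$ with the problem
$$\min_{x\in\mathbb R^d}F(x):=(f_1(x),\dots,f_m(x)),\tag{MOP}$$
where each $f_i$ is convex and has an $L$-Lipschitz gradient.

Fliege and Svaiter [3] extended steepest descent to (MOP). Tanabe, Fukuda and Yamashita [11] obtained an accelerated proximal gradient method with rate $O(1/k^2)$, measured by the merit function $u_0$ of [13]. Sonntag and Peitz [10] derived a different accelerated method, which uses no function values. With $C(y):=\operatorname{conv}\{\nabla f_1(y),\dots,\nabla f_m(y)\}$ and $x_0=x_1$, it reads
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\operatorname{proj}_{C(y_k)}\Big(\frac{y_k-x_k}{s}\Big).\tag{MAG}$$
Yin [15] studied it under the name MAG-GM, with the momentum of [12]:
$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\sqrt{t_k^2-at_k+b}+\tfrac12,\qquad a\in[0,1),\ b\in[\tfrac{a^2}4,\tfrac14].\tag{1}$$
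Extending the single-objective theorems of Jang and Ryu [7] and of Boţ, Fadili and Nguyen [1], Yin showed that $s\le1/L$ gives both $u_0(x_k)=O(1/k^2)$ and convergence of $\{x_k\}$. Huang [6] has since proved point convergence at the critical momentum for the method of [11], also with $s\le 1/L$. In continuous time, Morteza [8] showed that the damping cannot be weakened, even for one objective.

For the step size there appears to be room. For one quadratic objective and momentum one, a Hessian eigenvalue $\lambda>0$ gives the characteristic equation $z^2=(1-s\lambda)(2z-1)$. Its roots lie in the open unit disc whenever $s\lambda<4/3$. This suggests two questions.

- *Does point convergence of (MAG) extend to some step size above $1/L$?*
- *How large can the step be before cluster points cease to be weakly Pareto optimal?*

Our results hold for each momentum sequence (1).

- **Point convergence.** For every $s>1/L$, there are two coercive objectives on $\mathbb R^5$ and a bounded run of (MAG) whose cluster points fill a segment. On the same run, $\limsup k^{5/3}u_0(x_k)>0$ (Theorem 4.6).
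- **Periodic orbits.** If $m(1-\frac1{sL})>1$, there are $m$ strongly convex objectives on $\mathbb R^4$ for which (MAG), from an open set of starting points, enters a cycle on which $u_0>0$ (Theorem 4.3).
- **The number of objectives.** If $0<m(1-\frac1{sL})\le\frac1{40}$, then $u_0(x_k)\to0$ for all objectives satisfying the assumptions of [15] (Theorem 4.2). The step size threshold for this weaker guarantee is therefore $(1+\Theta(1/m))/L$.

The examples use an objective whose gradient is not selected by the projection. Its value plus the kinetic energy can grow by almost $\frac12(L-\frac1s)\|x_{k+1}-y_k\|^2$ per step. We arrange for this gain to be returned to the iterates as speed.

Several tools come from single-objective work. Cycles of the heavy-ball method were found by Lessard, Recht and Packard [2]. Goujaud, Dieuleveut and Taylor [4, 5] constructed cycles through the interpolation conditions of [14], which we also use. Pokutta and Stellato [9] add a scalar coordinate to start a prescribed Nesterov trajectory from rest, and Lemma 2.3 is a device of the same kind. Motion back and forth along a segment, and the use of slightly tilted walls, also occur in [8], where the cause of nonconvergence is subcritical damping.

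Section 2 collects the assumptions and the interpolation tools. Section 3 builds finite pieces of trajectories with momentum one. Section 4 proves the three theorems.

## 2 Preliminary

### 2.1 Notation

The coordinates of $x$ are $x^{(1)},x^{(2)},\dots$, and $e_1,e_2,\dots$ is the standard basis. The letters $c,C$ denote positive constants that may change from line to line. We write $\asymp$ for two-sided bounds with such constants. Given any sequence $\{x_k\}$ and momentum $\{\beta_k\}$, we put
$$v_k=x_k-x_{k-1},\quad y_k=x_k+\beta_kv_k,\quad r_k=x_{k+1}-y_k,\quad g_k=-r_k/s,\quad w_k=\langle g_k,v_{k+1}\rangle .$$
Since $v_{k+1}=\beta_kv_k+r_k$,
$$2s\,w_k=\beta_k^2\|v_k\|^2-\|v_{k+1}\|^2-\|r_k\|^2.\tag{2}$$
By the variational characterization of the projection, step $k$ is a step of (MAG) if and only if
$$g_k\in C(y_k)\quad\text{and}\quad\langle\nabla f_i(y_k),v_{k+1}\rangle\le w_k\quad(i=1,\dots,m).\tag{3}$$

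### 2.2 Pareto optimality and merit function

A point $x$ is *weakly Pareto optimal* if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. The merit function
$$u_0(x)=\sup_z\min_i\big(f_i(x)-f_i(z)\big)$$
is nonnegative and lower semicontinuous, and it vanishes exactly at these points [13].

### 2.3 Assumption

**Assumption 1.** Every $f_i$ is convex and $L$-smooth, that is, differentiable with $L$-Lipschitz gradient.

**Assumption 2.** Every $f_i$ is bounded below, and $\{z:F(z)\le F(x)\}$ is bounded for every $x$.

**Assumption 3.** We have $0\le\beta_1<1$ and $0<\beta_k<1$ for $k\ge2$. There is $C_0$ such that $2\le k(1-\beta_k)\le C_0$ for all large $k$.

Assumptions 1 and 2 are the hypotheses on the objectives in the point convergence theorem of [15]. Coercive objectives satisfy Assumption 2. The sequences (1) satisfy Assumption 3, because $t_k$ increases and $t_{k+1}-t_k\to\frac{1-a}2$, so that $k(1-\beta_k)\to\frac{3-a}{1-a}\ge3$.

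Replacing $(f_i,s)$ by $(f_i/L,sL)$ does not change the iterates. **In all lemmas and proofs we take $L=1$ and $s>1$.**

### 2.4 Interpolation

For a family of triples $(y_k,G_k,\varphi_k)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, put $p_k=y_k-G_k$, $\psi_k=\varphi_k-\frac12\|G_k\|^2$ and
$$I_{jk}:=\varphi_j-\varphi_k-\langle G_k,y_j-y_k\rangle-\tfrac12\|G_j-G_k\|^2=\psi_j-\psi_k-\langle G_k,p_j-p_k\rangle .\tag{4}$$
The family is *admissible* if all $I_{jk}\ge0$. The triples $(y,\nabla f(y),f(y))$ of a convex $1$-smooth function are admissible, by the standard cocoercivity inequality. The converse for finite families is proved in [14]. We need the following version.

**Lemma 2.1.** *For every bounded admissible family there is a coercive convex $1$-smooth $f$ with $f(y_k)=\varphi_k$ and $\nabla f(y_k)=G_k$.*

*Proof.* For large $R$, the finite convex function
$$\psi(p)=\max\Big\{\|p\|-R,\ \sup_k\big(\psi_k+\langle G_k,p-p_k\rangle\big)\Big\}$$
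satisfies $\psi(p_k)=\psi_k$ and $G_k\in\partial\psi(p_k)$. Its Moreau envelope $f(y)=\min_p\{\psi(p)+\frac12\|y-p\|^2\}$ is coercive, convex and $1$-smooth. At $y=y_k$ the minimum is attained at $p_k$, which gives the required value and gradient. ∎

**Definition 2.2.** A *model run from time $k_0$* consists of a bounded sequence $\{x_k\}_{k\ge k_0-1}$ and $m$ bounded admissible families. The $i$th family contains triples $(y_k,G^i_k,\varphi^i_k)$ for $k\ge k_0$, and possibly others, and
$$g_k\in\{G_k^1,\dots,G_k^m\},\qquad\langle G_k^i-g_k,v_{k+1}\rangle\le0\quad(i=1,\dots,m).\tag{5}$$

By (3) and Lemma 2.1, a model run from time $1$ with $x_0=x_1$ is a run of (MAG) on coercive objectives satisfying Assumption 1.

**Lemma 2.3.** *Suppose Assumption 3 holds. A model run in $\mathbb R^d$ from time $k_0\ge3$, embedded in $\mathbb R^d\times\{0\}$, extends to a model run in $\mathbb R^{d+1}$ from time $1$ with $x_0=x_1$. The $k_0-1$ added triples are the same in all families. Moreover, $I_{jk}\ge1$ whenever $j\ne k$ and at least one of the two triples is added.*

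*Proof.* Choose $\gamma_1>\dots>\gamma_{k_0-2}>0$. Starting from $\xi_0=\xi_1$, put $\eta_k=\xi_k+\beta_k(\xi_k-\xi_{k-1})$ and $\xi_{k+1}=\eta_k-s\gamma_k$. Then $\xi_1>\dots>\xi_{k_0-1}$, and we translate so that $\xi_{k_0-1}=0$. Continue with $\xi_k=0$. This corresponds to $\gamma_{k_0-1}=\eta_{k_0-1}/s<0$ and $\eta_k=\gamma_k=0$ for $k\ge k_0$.

The numbers $\gamma_1,\dots,\gamma_{k_0}$ are distinct, and $\eta_k-s\gamma_k=\xi_{k+1}$ is a nondecreasing function of $\gamma_k$. Hence there is a convex $\frac1s$-smooth function $q$ on $\mathbb R$ with $q'(\eta_k)=\gamma_k$ and $q(0)=0$.

In the first $d$ coordinates put $x_k=0$ for $k\le k_0-2$, and take $M\xi_k$ as the last coordinate. For $1\le k<k_0$ add the triple $(y_k,g_k,M^2q(\eta_k))$, so that (5) holds. For the pairs in the statement, cocoercivity shows that the last coordinate and $q$ contribute at least $M^2\frac{s-1}2(\gamma_j-\gamma_k)^2$ to $I_{jk}$, where $\gamma=0$ for all old triples. The remaining contribution is bounded independently of $M$. Take $M$ large. ∎

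## 3 The undamped iteration

Throughout this section the momentum is $\beta_k=1$.

### 3.1 Sampling a curve

Let $\kappa\in\{\frac12,1\}$, let $A>0$, and let $\omega$ be an odd positive integer. Consider the curves in $\mathbb R^3$ given by
$$Y(\tau)=(\kappa^{-2}\cos\kappa\tau,\ \sin\tau,\ 0),\qquad z(\tau)=A\omega^{-2}\sin\omega\tau,\qquad X=Y+ze_3 .$$
For $\kappa=\frac12$ put $J=J_0=[-\frac\pi2,\frac\pi2]$. For $\kappa=1$ put $J=\mathbb R$ and $J_0=[0,2\pi]$. Let $\mathbf n=(\dot Y^{(2)},-\dot Y^{(1)},0)/\|\dot Y\|$.

For $\kappa=1$, $Y$ is the unit circle. For $\kappa=\frac12$, it has positive curvature on $J$ and its tangent turns through exactly $\pi$. Hence there is $c_0\in(0,1]$ such that
$$\|Y(\tau)-Y(\sigma)\|\ge c_0|\tau-\sigma|,\qquad\langle\mathbf n(\sigma),Y(\sigma)-Y(\tau)\rangle\ge c_0(\tau-\sigma)^2\tag{6}$$
for $\sigma,\tau\in J$ with $|\tau-\sigma|\le\pi$. By continuity, after decreasing $c_0$, this also holds when $\sigma,\tau$ are within $c_0$ of $J$ and $|\tau-\sigma|\le\pi+c_0$. Put $\mu=c_0^2/(160s)$.

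Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in the interior of $J$ if $\kappa=\frac12$ and $2\pi$-periodic if $\kappa=1$, such that
$$\int_{J_0}\Big(\chi-\frac{\chi^2}2-\frac1{2s}\Big)\,d\tau>0.\tag{7}$$
Such a function exists precisely because $s>1$. For $t\in[0,1]$ define
$$H=\omega^{-1/2}\mathbf n+\dot z\,e_3-\dot z^2\frac{\dot Y}{\|\dot Y\|^2},\qquad K=t\chi H,\qquad\gamma=\langle\dot K,\ddot X\rangle-\tfrac12\|\dot K\|^2,$$
$$\Gamma(t)=\int_{J_0}\Big(\gamma-\mu-\frac1{2s}\|\ddot X\|^2\Big)\,d\tau .$$
Supremum norms below are taken over the $c_0$-neighbourhood of $J$.

**Lemma 3.1.** *For all large $A$, and then all large odd $\omega$, the following hold.*

1. *$\Gamma(0)<0$ and $\Gamma(1)>1$.*
2. *$\langle H,\dot X\rangle=0$, and there is $c_1>0$ with $\langle H(\sigma),X(\sigma)-X(\tau)\rangle\ge c_1(\tau-\sigma)^2$ in the range of (6).*
3. *$A^2/\omega\le\frac15$, and $\delta:=(1+\|\dot\chi\|_\infty)\|H\|_\infty$ satisfies $\delta^2\le\mu$. If $\kappa=\frac12$, then $H^{(1)}>0$ on $\operatorname{supp}\chi$.*

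*Proof.* We have $|\dot z|\le A/\omega$ and $\ddot z=-A\sin\omega\tau$. As $\omega\to\infty$, both $H$ and $\dot H-\ddot ze_3$ tend to zero uniformly. Therefore
$$\Gamma(1)\to\frac{A^2}2\int_{J_0}\Big(\chi-\frac{\chi^2}2-\frac1{2s}\Big)-\int_{J_0}\Big(\mu+\frac{\|\ddot Y\|^2}{2s}\Big).$$
With (7), this proves part 1.

Orthogonality in part 2 is immediate. It allows us to replace $X(\sigma)-X(\tau)$ by $X(\sigma)+(\tau-\sigma)\dot X(\sigma)-X(\tau)$. By (6) and Taylor's formula, the inner product is at least $(c_0\omega^{-1/2}-CA^2/\omega)(\tau-\sigma)^2$.

Part 3 follows from $H\to0$ and, for $\kappa=\frac12$, from $H^{(1)}=\omega^{-1/2}\cos\tau/\|\dot Y\|+O(A^2\omega^{-2})$. ∎

Fix such $A$ and $\omega$. For small $\varepsilon>0$, put $\tau_k=\tau_0+k\varepsilon$ and $x_k=X(\tau_k)/\varepsilon$. The $O$-terms in the rest of this section refer to $\varepsilon\to0$ and are uniform in $t$ and in the indices. Let $H_k$ be the orthogonal projection of $H(\tau_k)$ onto $v_{k+1}^\perp$, and let $\chi_k=t\chi(\tau_k)$. With $P_0$ arbitrary, define
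$$G_k=g_k+\chi_kH_k,\qquad P_k-P_{k-1}=w_k+\varepsilon^2(\gamma(\tau_k)-\mu),\qquad\varphi_k=P_k-\langle G_k,r_k\rangle.\tag{8}$$
Then $\langle G_k-g_k,v_{k+1}\rangle=0$.

Put $E_k=P_k+\frac1{2s}\|v_{k+1}\|^2$. We have $r_k=\varepsilon\ddot X(\tau_k)+O(\varepsilon^3)$. If $\tau_1,\dots,\tau_N\in J_0$ and $N\varepsilon=|J_0|$, then (2) gives
$$E_k-E_{k-1}=O(\varepsilon^2),\qquad E_N-E_0=\varepsilon\Gamma(t)+O(\varepsilon^2).\tag{9}$$

**Lemma 3.2.** *For small $\varepsilon$, the triples $(y_k,G_k,\varphi_k)$ satisfy $I_{jk}\ge\frac\mu2\varepsilon^2(j-k)^2$ whenever $\tau_j,\tau_k$ are within $\varepsilon$ of $J$ and $|\tau_j-\tau_k|\le\pi+\varepsilon$.*

*Proof.* Let $q=j-k\ne0$. For $j<k$, read $\sum_{l=k+1}^j$ as $-\sum_{l=j+1}^k$. Substituting $y_k=x_{k+1}-r_k$ and (8) into (4) gives
$$I_{jk}=B+\chi_kD+\varepsilon^2\sum_{l=k+1}^j(\gamma(\tau_l)-\mu)-\langle G_j-G_k,r_j\rangle-\tfrac12\|G_j-G_k\|^2,$$
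where
$$B=\sum_{l=k+1}^j\langle g_l-g_k,v_{l+1}\rangle,\qquad D=\langle H_k,x_{k+1}-x_{j+1}\rangle.$$
The difference $G_k-K(\tau_k)$ is $\varepsilon$ times a smooth function of $(\tau_k,\varepsilon)$. Thus $G_j-G_k=K(\tau_j)-K(\tau_k)+O(\varepsilon^2|q|)$. Since $\varepsilon q$ is bounded, Taylor expansion at $\tau_k$ and the definition of $\gamma$ yield
$$I_{jk}=B+\chi_kD-\varepsilon^2q\big(\mu+\tfrac12\|\dot K(\tau_k)\|^2\big)-\tfrac12\|K(\tau_j)-K(\tau_k)\|^2+O(\varepsilon^3q^2).\tag{10}$$
If $q=-1$, then $B=D=0$ and $I_{jk}=\mu\varepsilon^2+O(\varepsilon^3)$. Assume from now on that $q\notin\{0,-1\}$.

*The term $B$.* We have $sg_l=Qx_l$, where $Q$ is diagonal with entries $2-2\cos\kappa\varepsilon$, $2-2\cos\varepsilon$ and $2-2\cos\omega\varepsilon$. Write $\|u\|_Q^2=\langle Qu,u\rangle$. Telescoping gives
$$2sB=\|x_{j+1}-x_k\|_Q^2-\sum_{l=k}^j\|v_{l+1}\|_Q^2\qquad(q\ge1),$$
$$2sB=\|x_{j+1}-x_k\|_Q^2+\sum_{l=j+1}^{k-1}\|v_{l+1}\|_Q^2\qquad(q\le-2).$$
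By (6), the first term on the right is at least $\frac15c_0^2\varepsilon^2(q+1)^2$. For $q\le-2$ we use $(q+1)^2\ge q^2/4$. For $q$ larger than a suitable constant, we use that the subtracted sum is $O(\varepsilon^2q)$. For the remaining $q\ge1$, we have $2sB=q(q+1)\|v_{k+1}\|_Q^2+O(\varepsilon^3)$. In every case $2sB\ge\frac1{20}c_0^2\varepsilon^2q^2$, that is, $B\ge4\mu\varepsilon^2q^2$.

*The term $D$.* The function $\Phi=\langle H_k,X(\cdot)\rangle$ takes equal values at $\tau_k$ and $\tau_{k+1}$. In terms of divided differences, $D=-\varepsilon q(q+1)\Phi[\tau_k,\tau_{k+1},\tau_{j+1}]$. By Lemma 3.1(2),
$$\Phi[\tau_k,\tau_{k+1},\tau_{j+1}]=\langle H(\tau_k),X[\tau_k,\tau_k,\tau_j]\rangle+O(\varepsilon)\le-c_1/2 .$$
Hence $D\ge\frac14c_1\varepsilon q^2$.

*The other terms.* Both $\|\dot K(\tau_k)\|$ and $\|K(\tau_j)-K(\tau_k)\|/(\varepsilon|q|)$ are at most $\delta+\chi_k\|\dot H\|_\infty$. The square of this number is at most $2\mu+2\chi_k\|\dot H\|_\infty^2$. Therefore (10) gives
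$$I_{jk}\ge(\mu-O(\varepsilon))\,\varepsilon^2q^2+\chi_k\,\varepsilon q^2\big(\tfrac14c_1-2\varepsilon\|\dot H\|_\infty^2\big),$$
which proves the claim. ∎

### 3.2 A reflection without loss of speed

The next lemma reverses the velocity in finitely many steps. The first objective is at its minimum both before and after.

**Lemma 3.3.** *There are points $\bar x_{-1},\dots,\bar x_{N+2}\in\mathbb R^3$ with nonzero differences $\bar v_j$, where $\bar v_0=\bar v_1=e_1$ and $\bar v_{N+1}=\bar v_{N+2}=-e_1$, and two families $(\bar y_j,\bar G^i_j,\bar\varphi^i_j)_{0\le j\le N+1}$, $i=1,2$, with the following properties. Here $\bar y_j=\bar x_j+\bar v_j$ and $\bar g_j=(\bar v_j-\bar v_{j+1})/s$.*

1. *For $1\le j\le N$, we have $\bar G_j^2=\bar g_j$ and $\langle\bar G_j^1-\bar g_j,\bar v_{j+1}\rangle=0$, and both $\bar G^1_j$ and $\bar G^2_j$ have positive first coordinate.*
2. *For $j\in\{0,N+1\}$, we have $\bar G^1_j=0$ and $\bar\varphi^1_j=0$. Moreover, $\bar G^2_{N+1}=-\bar G^2_0=:\bar u$ is orthogonal to $e_1$.*
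3. *In both families $I_{jk}>0$ for $j\ne k$, except that $I_{0,N+1}=I_{N+1,0}=0$ in the first.*
4. *$\bar\varphi^1_1-s\langle\bar G^1_1,\bar g_1\rangle>0$.*

*Proof.* Take $\kappa=\frac12$, $\varepsilon=\pi/N$ with $N$ large, and $\tau_k=-\frac\pi2+(k-\frac12)\varepsilon$. The last two coordinates of $X$ are even about $\pm\frac\pi2$, and the first is even about $0$. Hence $v_1=-v_{N+1}=(\sqrt2+O(\varepsilon^2))e_1$.

Keep $x_0,\dots,x_{N+1}$ and extend linearly at both ends. For $1\le k\le N$ use the triples (8). In the first family choose $t$ with $\Gamma(t)=\frac1{4s}$, and in the second choose $t=0$. Lemmas 3.1 and 3.2 give part 1, and part 3 for pairs of such indices.

In the rest of the proof $j\in\{0,N+1\}$. A hat denotes a quantity given by (8) for the sampled curve before its ends are altered. Then $\hat G_j=\hat g_j=O(\varepsilon)$, $y_j=\hat y_j+O(\varepsilon)$ and $\hat\varphi_j=P_j+O(\varepsilon^2)$.

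*First family.* Use the end triples $(y_j,0,0)$, and choose $E_0=\frac1s-\frac\varepsilon{8s}$. By (9), $E_N=\frac1s+\frac\varepsilon{8s}+O(\varepsilon^2)$. Also
$$P_k=E_k-\tfrac1s+W(k\varepsilon-\tfrac\pi2)+O(\varepsilon^2),\qquad 2sW:=2-\|\dot X\|^2=\cos\tau\,(2-\cos\tau)-\dot z^2 .$$
Since $W(\pm\frac\pi2)=0$ and $\dot W(\frac\pi2)=-\frac1s$, both $\hat\varphi_0$ and $\hat\varphi_{N+1}$ are at most $-\frac\varepsilon{8s}+O(\varepsilon^2)$. For $1\le k\le N$ we have $G_k=O(\varepsilon|j-k|)$, so Lemma 3.2 gives
$$I_{jk}=\hat I_{jk}-\hat\varphi_j+O(\varepsilon^2|j-k|)\ge-\hat\varphi_j-O(\varepsilon^2)>0 .$$

It remains to show that $I_{kj}=\psi_k$ is positive. On $J$ we have $|\cos\omega\tau|\le\omega\cos\tau$, and so $\dot z^2\le\frac15\cos\tau$. Hence $W(\tau)\ge\frac1{4s}(\frac\pi2-|\tau|)$. Put $l=\min(k,N-k)$. Then
$$P_k\ge\frac{l\varepsilon}{4s}\mp\frac\varepsilon{8s}-O(\varepsilon^2(l+1)),$$
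where the minus sign is needed only for $k\le N/2$, in which case $l\ge1$. Next, $\|G_k\|\le\delta l\varepsilon+O(\varepsilon)$, with $\delta^2\le\frac1{160s}$ and $l\varepsilon\le\frac\pi2$. This gives
$$\psi_k\ge P_k-\frac{l\varepsilon}{100s}-O(\varepsilon^2(l+1))>0.$$
The bound on $P_k$ also gives $P_1>0$, which is part 4.

*Second family.* Use the end triples $(y_j,\ \hat g_j-\hat g_j^{(1)}e_1,\ \hat\varphi_j+\frac\varepsilon{2s})$. The last two coordinates of $X$ are odd functions, so part 2 holds. All gradients in this family are $O(\varepsilon)$, and $\hat g_j^{(1)}=\frac\varepsilon{\sqrt2s}+O(\varepsilon^2)$. For $1\le k\le N$,
$$I_{jk}=\hat I_{jk}+\frac\varepsilon{2s}+O(\varepsilon^2),\qquad I_{kj}=\hat I_{kj}-\frac\varepsilon{2s}+\hat g_j^{(1)}\big(y_k^{(1)}-y_j^{(1)}\big)+O(\varepsilon^2).$$
The first quantity is positive. If $|k-j|\le N/4$, then $y_k^{(1)}-y_j^{(1)}\ge1$, so the second is positive. Otherwise $\hat I_{kj}\ge c$ and $y_k^{(1)}-y_j^{(1)}\ge-C$, with the same conclusion. For the pair of end indices, in either order, $I=\hat I+O(\varepsilon)$ and $\hat I\ge c$.

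Finally, divide all points and gradients by $\|v_1\|$ and all values by $\|v_1\|^2$. ∎

## 4 Algorithm

### 4.1 Properties of the generated sequence

Let $\{x_k\}$ be generated by (MAG), and put $\eta=1-\frac1s$ and $T_k=\frac1{2s}\|v_k\|^2$. For a convex $1$-smooth $f$, define $S_k(f)$ by
$$f(x_{k+1})-f(x_k)=\langle\nabla f(y_k),v_{k+1}\rangle+\tfrac12\|r_k\|^2-S_k(f).\tag{11}$$
Apply cocoercivity to $f$ at $x_k,y_k$ and to $\frac12\|\cdot\|^2-f$ at $x_{k+1},y_k$. This gives
$$S_k(f)\ge\tfrac12\|\nabla f(x_k)-\nabla f(y_k)\|^2+\tfrac12\|\nabla f(x_{k+1})-\nabla f(y_k)-r_k\|^2.\tag{12}$$
By (2), (3) and (11),
$$f_i(x_{k+1})+T_{k+1}+S_k(f_i)\le f_i(x_k)+\beta_k^2T_k+\tfrac\eta2\|r_k\|^2.\tag{13}$$
Put $S_k=\sum_iS_k(f_i)$. The next lemma provides a lower bound on this total dissipation, up to terms that nearly telescope.

**Lemma 4.1.** *Suppose Assumptions 1 and 3 hold. Then*
$$\beta_{k+1}\big(w_k+\tfrac12\|r_k\|^2\big)\le w_{k+1}+5S_k+4S_{k+1}+\tfrac14\|r_{k+1}\|^2+\tfrac\eta2\big(\|r_k\|^2+\|r_{k+1}\|^2\big).$$

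*Proof.* Let $f$ be a convex combination of the $f_i$ with $\nabla f(y_k)=g_k$. Then $S_l(f)\le S_l$ for all $l$. The points $x_k,x_{k+1},y_{k+1}$ lie on a line in this order, so (11) and convexity give
$$w_k+\tfrac12\|r_k\|^2-S_k\le\langle\nabla f(y_{k+1}),v_{k+1}\rangle .$$
Multiply by $\beta_{k+1}$ and use $\beta_{k+1}v_{k+1}=v_{k+2}-r_{k+1}$. By (3), the right side becomes at most $w_{k+1}+\|\nabla f(y_{k+1})\|\,\|r_{k+1}\|$.

Since $g_k+r_k=\eta r_k$, inequality (12) at $k$ and $k+1$ gives
$$\|\nabla f(y_{k+1})\|\le\eta\|r_k\|+\sqrt{2S_k}+\sqrt{2S_{k+1}}.$$
The claim follows from $\sqrt{2S}\,\|r\|\le4S+\frac18\|r\|^2$ and the arithmetic-geometric mean inequality. ∎

**Theorem 4.2.** *Suppose Assumptions 1–3 hold and $0<m(1-\frac1{sL})\le\frac1{40}$. Then every run of (MAG) is bounded, $\sum_k\|x_{k+1}-y_k\|^2<\infty$, and $u_0(x_k)\to0$. In particular, all cluster points are weakly Pareto optimal.*

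*Proof.* Let $\Sigma_n=\sum_{k\le n}\|r_k\|^2$. Average (13) over $i$ and sum over $k$. As the objectives are bounded below, each of
$$T_n,\qquad\sum_{k\le n}(1-\beta_k)T_k,\qquad\frac1m\sum_{k\le n}S_k$$
is at most $C+\frac\eta2\Sigma_n$.

Add to Lemma 4.1 the inequality $w_k+\frac12\|r_k\|^2\le T_{k+1}+\|r_k\|^2$, multiplied by $1-\beta_{k+1}$, and sum over $k<n$. By (2), $w_n\le T_n-\frac{1-\eta}2\|r_n\|^2$. Also $1-\beta_k\le\frac1{20}$ for large $k$. We obtain
$$\tfrac12\Sigma_n\le C+T_n+\sum_{k\le n}(1-\beta_k)T_k+9\sum_{k\le n}S_k+\big(\tfrac3{10}+\tfrac32\eta\big)\Sigma_n\le C+\big(\tfrac3{10}+7m\eta\big)\Sigma_n .$$
Since $\frac3{10}+\frac7{40}<\frac12$, the sums $\Sigma_n$ are bounded.

By (13), the iterates stay in a sublevel set $\mathcal L$ of the convex function $\max_i(f_i-f_i(x_0))$. One nonempty sublevel set of this function is bounded by Assumption 2, so $\mathcal L$ is bounded. Only points $z\in\mathcal L$ matter in the definition of $u_0(x_{k+1})$. With $f$ as in Lemma 4.1,
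$$\min_i\big(f_i(x_{k+1})-f_i(z)\big)\le f(x_{k+1})-f(z)\le\langle g_k,x_{k+1}-z\rangle+\tfrac12\|r_k\|^2 .$$
The right side tends to zero uniformly for $z\in\mathcal L$. ∎

### 4.2 Periodic orbits

With many objectives, each can be selected on a short arc of a closed curve and recover its loss on the remainder.

**Theorem 4.3.** *Suppose Assumption 3 holds and $m(1-\frac1{sL})>1$. There are $m$ strongly convex $L$-smooth functions on $\mathbb R^4$ and a nonempty open set of starting points from which (MAG) enters a nonconstant periodic orbit after finitely many steps. No point of this orbit is weakly Pareto optimal.*

*Proof.* **Step 1: a cycle with momentum one.** Take $\kappa=1$. The hypothesis says that $1-\frac1m>\frac1s$. So for each $i$ there is a cutoff $\chi^i$ that satisfies (7) and vanishes on $[\frac{2\pi(i-1)}m,\frac{2\pi i}m]$. Choose $A$ and $\omega$ in Lemma 3.1 for all these cutoffs at once. Let $\varepsilon=2\pi/N$ with $N>\omega$ large, and let $\tau_k=k\varepsilon$.

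By (9), Lemma 3.1(1) and the intermediate value theorem, for each $i$ there is a value of $t$ for which $E_N=E_0$. Take $E_0=\frac1{2s}$. The triples (8) then form $m$ families of period $N$. By Lemma 3.2, $I_{jk}>0$ for $j\not\equiv k \pmod N$. Condition (5) holds because some cutoff vanishes at each $\tau_k$.

**Step 2: a point that dominates the cycle.** Add the triple $(0,0,-\frac1{2s})$, indexed by $*$, to every family. From $\|\dot X\|^2=1+\dot z^2$, (9) and Lemma 3.1(3), we get, up to errors $O(\varepsilon)$,
$$-\tfrac1{10s}\le P_k\le0,\qquad\varphi_k=P_k,\qquad\|G_k\|^2\le\tfrac1{160s}.$$
The proof of Lemma 3.2 shows that $\langle H_k,x_{k+1}-x_{j+1}\rangle\ge0$. Averaging over a period gives $\langle H_k,x_{k+1}\rangle\ge0$. Hence
$$\langle G_k,y_k\rangle\ge-\tfrac1s\langle\ddot X,X\rangle(\tau_k)-O(\varepsilon)\ge\tfrac1s-O(\varepsilon).$$
It follows that $I_{k*}>0$ and $I_{*k}>0$. Every convex interpolant $f$ satisfies $f(x_{k+1})\ge P_k>-\frac1{2s}=f(0)$. So the origin is strictly better than each point of the cycle in every objective.

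**Step 3: the actual momentum.** To a triple $(y',G',\varphi')$ attach the quadratic
$$y\mapsto\varphi'+\langle G',y-y'\rangle+\tfrac1{2s}\|y-y'\|^2.\tag{14}$$
Keep the periodic sequence $\{x_k\}$, but now use the momentum $\beta_k$. The extrapolated point moves by $(\beta_k-1)v_k$, which tends to zero. For $k\ge k_0$, add to each family the triple at this new point given by the corresponding quadratic (14).

The vectors $g_k$ and $G_k^i$ all change by $(\beta_k-1)v_k/s$, so (5) persists. Triples from one quadratic are admissible because $\frac1s<1$. For large $k_0$, triples from different quadratics satisfy $I\ge c>0$. We thus have a model run, which we extend to $\mathbb R^4$ by Lemma 2.3.

**Step 4: strong convexity and an open set of starting points.** Each family now splits into finitely many bounded groups, with each triple added by Lemma 2.3 forming its own group. Every group comes from one quadratic of the form (14) on $\mathbb R^4$, and $I\ge c>0$ between groups. Enlarge each group by all triples of its quadratic at points within distance $\rho$ of its points. Then replace each triple $(y,G,\varphi)$ by
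$$\Big(y,\ \frac{G-\rho y}{1-\rho},\ \frac{\varphi-\frac\rho2\|y\|^2}{1-\rho}\Big).$$
For small $\rho>0$ the family remains admissible. Between groups this follows by continuity. Within a group, the Hessian is the identity times $(\frac1s-\rho)/(1-\rho)\in[0,1]$.

Let $\tilde f_i$ be given by Lemma 2.1. Then $f_i=(1-\rho)\tilde f_i+\frac\rho2\|\cdot\|^2$ is strongly convex and $1$-smooth, and it interpolates the enlarged family. For $k=1,2$, all gradients equal $(y-x_{k+1})/s$ at every $y$ within distance $\rho$ of $y_k$. Moving $x_0=x_1$ by less than $\rho$ therefore leaves $x_2$, $x_3$ and all later iterates unchanged. ∎

**Remark 1.** For $m\ge2$, let $s_m$ be the supremum of the numbers $\bar s$ such that every step size $s\le\bar s$ guarantees $u_0(x_k)\to0$ under Assumptions 1 and 2, for a fixed momentum sequence (1). Together with [15], Theorems 4.2 and 4.3 give
$$1+\frac1{40m-1}\le s_mL\le1+\frac1{m-1}.$$
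We do not determine the exact value.

### 4.3 Point convergence

We now take $m=2$. The iterates will travel back and forth along $e_1$, turning at each end by a rescaled copy of Lemma 3.3. The strict inequalities in that lemma allow each copy to be perturbed so that it restores part of the speed lost to damping. A slowly decreasing fourth coordinate keeps the different reflections compatible with convexity.

For real $t\ge1$ and integers $n$, put
$$V_t=t^{-5},\qquad\theta_t=t^{-9/4},\qquad\lambda_t=\theta_tV_t,\qquad\varsigma_n=(-1)^n,$$
and define $M_n:\mathbb R^3\to\mathbb R^4$ by $M_nu=V_n(\varsigma_nu,\ \theta_nu^{(1)})$. Reflections are numbered by $n\ge n_0$. Constants below are independent of $n$ and $n_0$, and $o(1)$ tends to zero as $n_0\to\infty$, uniformly in $n\ge n_0$.

We define times $k_n$, numbers $R_n$ and a sequence in $\mathbb R^4$. We write
$$Z_n=x_{k_n+1},\qquad h_n=Z_n^{(4)},\qquad\Delta_n=h_n-h_{n+1}.$$
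For $n=n_0$ set
$$k_n=n^6,\qquad R_n=1,\qquad Z_n=\varsigma_ne_1,\qquad v_{k_n+1}=\varsigma_nV_ne_1-n^{-25/4}e_4,\qquad g_{k_n}=0.$$
These determine $x_{k_n}$ and $x_{k_n-1}$. Then alternate the following two rules.

- *Reflection.* For $k=k_n+j$ with $1\le j\le N$, put $g_k=M_nu_k+\lambda_ne_4$. Here $u_k\in\mathbb R^3$ is chosen so that the first three coordinates of $v_{k+1}=\beta_kv_k-sg_k$ equal $\varsigma_nV_n\bar v_{j+1}$.
- *Free motion.* Put $g_k=0$ from $k=k_n+N+1$ up to and including the first $k$ for which
$$-\varsigma_nx_{k+1}^{(1)}\ge R_n+\theta_{n+1/2}\big(h_n-x_{k+1}^{(4)}\big).$$
Call this index $k_{n+1}$, and put $R_{n+1}=R_n+\theta_{n+1/2}\Delta_n$.

We call $\mathcal B_n=\{k_n,\dots,k_n+N+1\}$ a *block* and $\mathcal F_n=\{k_n+N+1,\dots,k_{n+1}\}$ a *flight*. We also put $\mathcal F_{n_0-1}=\{k_{n_0}\}$. During a flight, the points $y_k=x_{k+1}$ move monotonically along a line on which the second and third coordinates are constant.

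**Lemma 4.4.** *Suppose Assumption 3 holds and $n_0$ is large. Then every flight ends, and the following hold for $n,l\ge n_0$.*

1. *$n^6/10\le k_n\le n^6$, $\ 1\le R_n\le\frac32$, and $0\le\varsigma_nZ_n^{(1)}-R_n\le2V_n$.*
2. *$-v_{k+1}^{(4)}\asymp n^{-25/4}$ for $k_n\le k\le k_{n+1}$, and $\Delta_n\asymp n^{-5/4}$.*
3. *For $k=k_n+j\in\mathcal B_n$, we have $y_k=Z_n+M_n(\bar y_j-\bar y_0)+o(V_n)$ and $v_{k+1}=M_n\bar v_{j+1}+o(V_n)$. If $1\le j\le N$, then $u_k=\bar g_j+o(1)$.*
4. *The second and third coordinates of $Z_l-Z_n$ are $O(V_{\min(l,n)})$.*

*Proof.* We use induction. Assume that part 1 holds for all $\nu\le n$, and that the first three coordinates of $v_{k_\nu+1}$ equal $\varsigma_\nu V_\nu(1+O(1/\nu))e_1$. Then $u_k=\bar g_j+o(1)$ in these blocks. Since $\bar g_j^{(1)}>0$, each step of reflection $\nu$ has $g_k^{(4)}\asymp\lambda_\nu=\nu^{-29/4}$.

Assumption 3 gives, for large $j\le k$,
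$$(j/k)^{2C_0}\le\beta_{j+1}\cdots\beta_k\le\big((j+1)/(k+1)\big)^2 .$$
Consider block $n$ and at most $5n^5$ steps of the following flight. There $-v_{k+1}^{(4)}$ is bounded above by a constant times
$$n_0^{-25/4}(n_0/n)^p+\sum_{\nu=n_0}^n\nu^{-29/4}(\nu/n)^p$$
with $p=12$. It is bounded below in the same way with $p=12C_0$ and the term $\nu=n$ omitted. Both expressions are $\asymp n^{-25/4}$. This is $o(V_n)$, so part 3 follows.

During these steps of the flight, the speed along $e_1$ lies between $V_n(1-50C_0/n)$ and $V_n$. The distance to be covered in that direction is $2R_n+o(1)$. Hence the flight ends, and $n^5\le k_{n+1}-k_n\le4n^5$. This proves part 2, the bounds on $k_{n+1}$ and the assumed form of $v_{k_{n+1}+1}$. Moreover,
$$R_{n+1}\le1+C\sum_{\nu\ge n_0}\nu^{-7/2}\le\tfrac32.$$
The last step overshoots by at most $V_n\le2V_{n+1}$. This closes the induction.

In the second and third coordinates, $Z_{n+1}-Z_n$ is $\varsigma_nV_n$ times a fixed vector. Part 4 is therefore the usual bound for an alternating sum. ∎

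We next define the two families. For $k\in\mathcal F_n$, put
$$G_k^1=0,\qquad\varphi^1_k=0,\qquad G_k^2=M_n\bar u+\lambda_{n+1/2}e_4.$$
For $k=k_n+j$ with $1\le j\le N$, put
$$G_k^1=M_n(\bar G_j^1+\zeta_k\bar v_{j+1}),\qquad G_k^2=g_k,$$
where $\zeta_k$ solves the linear equation $\langle G_k^1-g_k,v_{k+1}\rangle=0$. By Lemmas 3.3(1) and 4.4(3), this solution exists and is $o(1)$. For all $k=k_n+j\in\mathcal B_n$, put
$$\varphi_k^1=V_n^2\bar\varphi_j^1,\qquad\varphi_k^2=\ell_n+V_n^2\bar\varphi_j^2,$$
with $\ell_{n_0}=0$. Finally, require $\varphi_k^2-\langle G_k^2,y_k\rangle$ to be constant on each flight. This determines the remaining values and the numbers $\ell_n$, and it gives
$$\ell_n-\ell_{n+1}=\lambda_{n+1/2}\Delta_n+O(V_n^2).\tag{15}$$

**Lemma 4.5.** *Suppose Assumption 3 holds and $n_0$ is large. Then these data form a model run from time $k_{n_0}$.*

*Proof.* Boundedness follows from Lemma 4.4 and (15). Condition (5) holds in the reflections by construction. In a flight, $g_k=G_k^1=0$ and $\langle G_k^2,v_{k+1}\rangle=\lambda_{n+1/2}v_{k+1}^{(4)}<0$.

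For admissibility we use the second expression in (4). Along a flight, in either family, the affine function $p\mapsto\psi_k+\langle G_k,p-p_k\rangle$ does not depend on $k$. Also $(p_j,\psi_j)$ moves along a segment whose ends belong to blocks. It therefore suffices to consider $j\in\mathcal B_l$ and $k\in\mathcal B_n$. If $k$ is an end of a flight, we may take it to be the end whose block number is nearer to $l$.

*The same block.* Up to a translation, a sign, the scaling by $V_n$ and an additive constant, the triples of $\mathcal B_n$ are an $o(1)$ perturbation of those in Lemma 3.3. The finitely many strict inequalities persist, and the two exceptional equalities hold exactly. In particular, $\psi_j^1\ge0$ for all $j$.

*Different blocks.* Let $n_*=\min(l,n)$, and let sums over $\nu$ run from $n_*$ to $\max(l,n)-1$. In both families, $p_j-p_k=Z_l-Z_n+O(V_{n_*})$. The recursion for $R_n$ gives
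$$D:=R_n-R_l-\theta_n(h_l-h_n)=\sum_\nu|\theta_{\nu+1/2}-\theta_n|\,\Delta_\nu\ge c\,n_*^{-9/2},$$
where we kept only the term $\nu=n_*$. By parts 1 and 4 of Lemma 4.4, for bounded $u$ with $u^{(1)}\ge0$,
$$-\langle M_nu,p_j-p_k\rangle\ge V_nu^{(1)}D-CV_nV_{n_*}.\tag{16}$$

Consider the first family. If $k$ belongs to a flight, then $I_{jk}=\psi_j^1\ge0$. Otherwise $G_k^1=M_nu$ with $u^{(1)}\ge c$, and $\psi_k^1=O(V_n^2)$. By (16),
$$I_{jk}\ge V_n\big(c\,n_*^{-9/2}-Cn_*^{-5}\big)>0 .$$

In the second family, $G_k^2=M_nu+\lambda_te_4$ with $u$ bounded, $u^{(1)}\ge0$ and $t\in\{n-\frac12,n,n+\frac12\}$. Our choice of the end of a flight ensures that $t\le n$ if $l>n$, and $t\ge n$ if $l<n$. By (15) and (16),
$$I_{jk}\ge\ell_l-\ell_n-\lambda_t(h_l-h_n)-CV_{n_*}^2\ge\sum_\nu\big(|\lambda_{\nu+1/2}-\lambda_t|\,\Delta_\nu-CV_\nu^2\big).$$
Since $|\nu+\frac12-t|\ge\frac12$, each summand is at least $c\nu^{-19/2}-C\nu^{-10}>0$. ∎

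**Theorem 4.6.** *Suppose Assumption 3 holds and $s>1/L$. There are two coercive convex $L$-smooth functions on $\mathbb R^5$ and a starting point $x_0=x_1$ such that the sequence generated by (MAG) is bounded and its cluster points form a nondegenerate segment. In particular, it does not converge. Moreover,*
$$\limsup_{k\to\infty}k^{5/3}u_0(x_k)>0 .$$

*Proof.* By Lemmas 4.5, 2.3 and 2.1, the constructed sequence, with fifth coordinate zero, is the tail of a run of (MAG) on two such functions. By Lemma 4.4, the steps tend to zero and every coordinate except the first converges. Since $\varsigma_nZ_n^{(1)}\ge1$ for all $n$, the cluster points form a segment of length at least $2$.

For the rate, let $k=k_n+1$. Convexity gives $f_i(x_{k+1})\ge\varphi_k^i-s\langle G_k^i,g_k\rangle$. With Lemma 3.3(4), this yields
$$f_1(x_{k+1})\ge cV_n^2,\qquad f_2(x_{k+1})\ge\ell_n-CV_n^2 .$$
At the point $Z_{n+1}=y_{k_{n+1}}$ we have $f_1=0$ and $f_2\le\ell_{n+1}+CV_n^2$. By (15), $\ell_n-\ell_{n+1}\asymp n^{-17/2}$, which is much larger than $V_n^2$. Hence
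$$u_0(x_{k_n+2})\ge cn^{-10}\ge c\,k_n^{-5/3}.\qquad∎$$

**Remark 2.** As in [15], we regard (MAG) as an infinite iteration. A stopping test on $\|x_{k+1}-y_k\|$ would end the run of Theorem 4.6 no later than its first flight, where the iterates minimize $f_1$. With a sufficiently small tolerance, it would never end the run of Theorem 4.3. Our theorems concern the projection scheme (MAG), and we make no claim about the method of [11], whose subproblem also contains function values.
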